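# A Short Proof of the Finiteness Theorem for Non-monotonic Multilevel Single Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatelli's theorem on Non-monotonic Multilevel Single Linkage (NM MLSL) states that, with suitable thresholds, the algorithm starts a finite expected number of local searches. It concerns a Lipschitz function on a convex body with finitely many stationary sets, and a local search which finds a minimum set whenever it starts close to it. We give a short, self-contained proof. The construction and approximation of descent paths is replaced by one application of the intermediate value theorem, on a sublevel set around the lowest point that the algorithm can reach. We count every plateau of local minimizers among the stationary sets, and show that this convention excludes no case in which the conclusion is true.

**Key words:** Multistart algorithms, Multilevel single linkage, Sublevel sets, Connectedness.

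## 1. Multistart algorithms and non-monotonic single linkage

A Multistart algorithm attacks the problem

$$\min_{x\in X} f(x),\qquad X\subseteq\mathbb R^d,$$

by drawing random points of $X$ and running a local search procedure $LS$ from some of them. Local searches are expensive, so the rule which chooses their starting points should have two properties.

**Property I.** Almost surely, each local minimum is found after finitely many iterations.

**Property II.** In an infinite run, the total number of local searches has finite expectation.

Rinnooy Kan and Timmer [6, 7] studied these properties for Multilevel Single Linkage (MLSL), with $f\in C^2$ having finitely many stationary points, all interior to $X$. Hypotheses of this kind persist in later extensions such as [4]. Locatelli [5] introduced NM MLSL, which links sampled points by sequences that may rise slightly. He obtained both properties for Lipschitz functions whose minima may fill whole sets and touch the boundary (Assumptions 1 and 2 below). His main result is Property II [5, Theorem 3], and his proof is the only one we know.

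That proof starts from a curve, along which $f$ does not increase, joining the newest sampled point to a prescribed point of a minimum set. The curve is discretized by a last-exit construction, and the number of nodes is bounded by packing. The nodes are then moved to nearby sampled points, with a cone estimate to handle the boundary. All this is repeated for each point of a net of the minimum set. The existence of the curve is asserted without proof. It would force minimum sets to be path-connected, which their definition does not require.

The purpose of this paper is to prove the theorem without constructing any path. Let $v$ be the lowest function value which the algorithm can reach from the newest point. No sequence descends below $v$, so the limit on rising never forbids a step to a point with value close to $v$. If the sample is fine, the reachable points therefore spread over a whole component of a sublevel set. This component contains a minimum set. Once that set has been detected, no search is started.

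Some of the ingredients are known. That a connected part of a level set stays connected in a neighbourhood graph on a fine sample is a familiar principle in clustering and topological data analysis (see [1, 2], and [3] for the background). Components of level sets also underlie the methods of [6]. The proof of Lemma 3 uses standard grid and homothety estimates. For Property I we keep, in shortened form, the barrier argument of [5, Theorem 1], which derives from [6, 7]. Our contribution is the use of the lowest reachable value, which reduces Property II to connectedness.

Section 2 gives the assumptions and Section 3 the algorithm. Both properties are proved in Section 4, with the proofs of the lemmas in the appendices. No result of the cited papers is used.

## 2. Stating the assumptions

Topological notions, including local minimizers and maximizers, are relative to $X$. A component always means a connected component.

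**DEFINITION 1.** A *lower plateau* is a maximal connected set of local minimizers on which $f$ is constant. An *upper plateau* is defined in the same way from local maximizers. The *stationary sets* are the closures of the plateaus and the single saddle points.

A *well* is a nonempty compact set $A\subseteq X$ on which $f$ has a constant value $f(A)$ and such that, for some $\epsilon>0$,

$$y\in X,\quad 0<\operatorname{dist}(y,A)\le\epsilon\quad\Longrightarrow\quad f(y)>f(A). \tag{1}$$

A *minimum set* is a well which is the closure of a lower plateau.

A well consists of local minimizers and is both open and closed in the level set $\{f=f(A)\}$. Each of its components is therefore a component of that level set, and so is a closed lower plateau. In particular, the minimum sets are exactly the connected wells, and distinct minimum sets are disjoint.

**ASSUMPTION 1.**

a. *$f$ is Lipschitz, and $L\ge1$ is a Lipschitz constant for it;*

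b. *$X$ is compact and convex, with nonempty interior;*

c. *the number of stationary sets is finite.*

**ASSUMPTION 2.** *For each minimum set $A$ there is $\bar\epsilon(A)>0$ such that $LS(x)\in A$ whenever $x\in X$ and $\operatorname{dist}(x,A)\le\bar\epsilon(A)$.*

These are Assumptions 2 and 3 of [5], the latter being a standing assumption of the analysis there. We use point c only through two immediate consequences:

- (c1) there are finitely many minimum sets;
- (c2) every well has finitely many components.

Thus upper plateaus and saddle points play no role.

One convention needs mention. In [5] the sets of Definition 1 are sorted into minimum, saddle and maximum sets. Read literally, these three types miss some plateaus at which other plateaus of the same level accumulate, whereas we count all plateaus. Proposition 1 will show that nothing is lost by doing so.

We write $\Delta$ for the diameter of $X$ and $\mu$ for the uniform distribution on $X$. For $p\in X$ and $0\le t\le1$, convexity and scaling give

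$$X(p,t):=p+t(X-p)\subseteq\{x\in X:\|x-p\|\le t\Delta\},\qquad \mu(X(p,t))=t^d. \tag{2}$$

In particular, every nonempty open subset of $X$ has positive probability.

## 3. The algorithm

Let $x_1,x_2,\dots$ be independent with distribution $\mu$, and let $C_k=\{x_1,\dots,x_k\}$. The algorithm uses deterministic thresholds $\alpha_k,\beta_k\ge0$, with $\alpha_k>0$ for $k\ge2$.

**DEFINITION 2.** A sequence $y_1,\dots,y_s$ ($s\ge1$) of distinct points of $C_k$ is *admissible* at iteration $k$ if $y_1=x_k$ and, for $1\le i<s$,

$$\|y_{i+1}-y_i\|\le\alpha_k,\qquad f(y_{i+1})<\min_{j\le i}f(y_j)+\beta_k. \tag{3}$$

The *reachable set* $Y_k$ is the set of last points of admissible sequences.

Initial segments of an admissible sequence are admissible, so all its points belong to $Y_k$. NM MLSL runs as follows.

**Initialization.** The set $S^*$ of detected points is empty.

**Sampling phase.** Iteration $k$ begins by drawing $x_k$.

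**Selection phase.** No search is started if some $y\in Y_k$ satisfies one of these conditions:

(a) $y$ was the starting point of an earlier search;

(b) $\operatorname{dist}(y,S^*)\le\alpha_k$.

Otherwise $LS$ is run from a minimizer of $f$ over $Y_k$. If its output lies in a minimum set, the output is put into $S^*$.

In [5] the rule is phrased through the admissible sequences which either end at a point satisfying (a) or (b), or cannot be prolonged. Every admissible sequence is an initial segment of one of these, so their points make up exactly $Y_k$ and the two formulations agree. No stopping rule is imposed, since Properties I and II concern an infinite run.

## 4. Proof of the two properties

### 4.1. DETECTING THE MINIMUM SETS

The first lemma says that a late sample point which falls deep in a well leaves a trace near that well.

**LEMMA 1.** *Let points a and b of Assumption 1 hold, and let $\alpha_k,\beta_k\to0$. For every well $A$ and every $\delta>0$ there are a nonempty open set $V_A\subseteq X$ and an integer $K_A$ with the following property. If $k\ge K_A$ and $x_k\in V_A$, then at the end of iteration $k$ some starting point of a search, or some point of $S^*$, lies at distance less than $2\delta$ from $A$.*

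*Proof.* See Appendix A. □

Let $D_k$ be the event that $S^*$ meets every minimum set at the beginning of iteration $k$.

**THEOREM 1.** *Let Assumptions 1 and 2 hold, and let $\alpha_k,\beta_k\to0$. There are $h\in(0,1)$ and an integer $K$ such that*

$$P[D_k^C]\le(1-h)^{k-K}\qquad(k\ge K). \tag{4}$$

*In particular, almost surely all minimum sets are detected in finite time.*

*Proof.* By (c1), the minimum sets are finitely many disjoint compact sets, say $n$ of them. Choose $\delta>0$ so that $2\delta$ is smaller than all their mutual distances and all the numbers $\bar\epsilon(A)$. Apply Lemma 1 to each of them.

A point of $S^*$ within $2\delta$ of a minimum set $A$ belongs to $A$, and a search started within $2\delta$ of $A$ returns a point of $A$. Hence $S^*$ meets $A$ after any iteration $j\ge K_A$ with $x_j\in V_A$.

Let $K_0=\max_A K_A$, and take $h\in(0,1)$ with $h\le\mu(V_A)$ for all $A$. By independence, $P[D_k^C]\le n(1-h)^{k-K_0}$ for $k\ge K_0$. This gives (4) for any $K\ge K_0$ with $n(1-h)^{K-K_0}\le1$. □

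### 4.2. COUNTING THE LOCAL SEARCHES

We need one fact about the function and one about the sample.

**LEMMA 2.** *Under Assumption 1, every component of a nonempty set $\{x\in X:f(x)<\lambda\}$ contains a minimum set.*

*Proof.* See Appendix B. □

Put

$$\gamma_k=\min\{\alpha_k,\beta_k\},\qquad P_1=(7\sqrt d\,\Delta)^d,\qquad P_2=(6L\Delta)^{-d}.$$

**LEMMA 3.** *Let points a and b of Assumption 1 hold, and let $0<\alpha_k\le\Delta$. Outside an event of probability at most $P_1\alpha_k^{-d}\exp\{-P_2k\gamma_k^d\}$, we have*

$$\forall x\in X\ \ \exists z\in C_k:\qquad \|z-x\|\le\frac{\alpha_k}{3},\qquad f(z)\le f(x)+\frac{\beta_k}{2}. \tag{5}$$

*Proof.* See Appendix C. □

The next proof contains the main argument.

**THEOREM 2.** *Let Assumptions 1 and 2 hold, let $\alpha_k,\beta_k\to0$, and take $h$ and $K$ from Theorem 1. For all sufficiently large $k$, the probability that iteration $k$ starts a local search is at most*

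$$\frac{P_1}{\alpha_k^{d}}\exp\{-P_2k\gamma_k^d\}+(1-h)^{k-K}. \tag{6}$$

*Proof.* Let $k\ge K$ and $0<\alpha_k\le\Delta$. We may suppose $\beta_k>0$, since otherwise (6) exceeds one. By Theorem 1 and Lemma 3, it suffices to show that no search is started when $D_k$ and (5) both hold.

Let $y^*$ minimize $f$ over $Y_k$, and put $v=f(y^*)$. We claim that

$$z\in C_k,\quad \operatorname{dist}(z,Y_k)\le\alpha_k,\quad f(z)<v+\beta_k\quad\Longrightarrow\quad z\in Y_k. \tag{7}$$

To see this, take an admissible sequence ending within $\alpha_k$ of $z$. Its points lie in $Y_k$, so their values are at least $v$. Either $z$ is already one of them, or (3) allows us to append it.

Now let $U$ be the component of $\{x\in X:f(x)<v+\beta_k/2\}$ containing $y^*$, and let $g(x)=\operatorname{dist}(x,Y_k)$. Suppose that $x\in U$ and $g(x)\le2\alpha_k/3$. The point $z$ given by (5) then satisfies the hypotheses of (7). Hence $z\in Y_k$, and $g(x)\le\alpha_k/3$.

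Thus, on the connected set $U$, the continuous function $g$ takes no value in $(\alpha_k/3,\,2\alpha_k/3]$. Since $g(y^*)=0$, the intermediate value theorem gives $g\le\alpha_k/3$ throughout $U$.

By Lemma 2 and $D_k$, the set $U$ contains a point of $S^*$. This point is within $\alpha_k/3$ of $Y_k$, so condition (b) holds and no search is started. □

The bound (6) has the form of the one in [5, Theorem 2], with $\alpha_k^{-d}$ in place of $\alpha_k^{-2d}$. Summing it gives the main theorem, with an explicit value for the "big enough" $\sigma$ of [5].

**THEOREM 3.** *Let Assumptions 1 and 2 hold, let $c>0$, and let*

$$\alpha_k=\Big(\sigma\frac{\log k}{k}\Big)^{1/d},\qquad \beta_k=c\,\alpha_k,\qquad \sigma>2\Big(\frac{6L\Delta}{\min\{1,c\}}\Big)^d.$$

*Then the total number of local searches started by NM MLSL has finite expectation.*

*Proof.* An iteration starts at most one search, so it suffices to show that (6) is summable. Its second term is geometric. Its first term equals

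$$\frac{P_1\,k^{1-q}}{\sigma\log k},\qquad\text{where } q=P_2\,\sigma\min\{1,c\}^d>2,$$

and so is summable too. □

We finally return to the convention of Section 2. The following statement is not used in the proofs above.

**PROPOSITION 1.** *Let points a and b of Assumption 1 hold, and let $\alpha_k,\beta_k\to0$. If (c2) fails, then NM MLSL almost surely starts infinitely many local searches.*

*Proof.* See Appendix D. □

Suppose that point c is read as counting only the sets of the three types listed in [5]. Then (c1) still holds. If (c2) holds as well, all our proofs apply unchanged. If it fails, the conclusion of Theorem 3 is false for every $\sigma$. So, on either reading, our proof covers every case in which the theorem is true.

## 5. Conclusion

Under Assumptions 1 and 2, NM MLSL with positive thresholds can start a search only if a minimum set is still undetected or the sample fails the approximation property (5). This statement is deterministic, and follows from the connectedness of one component of a sublevel set. With the thresholds of Theorem 3, both failures have summable probabilities. Locatelli's theorem follows without descent curves, bounds on the length of sequences, or nets of the minimum sets.

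## Appendix A. Proof of Lemma 1

Decreasing $\delta$ if necessary, assume $2\delta\le\epsilon$, with $\epsilon$ as in (1). The shell

$$Z=\{x\in X:\delta\le\operatorname{dist}(x,A)\le2\delta\}$$

is compact (possibly empty), so there is $\eta>0$ with $f\ge f(A)+2\eta$ on $Z$. Put

$$V_A=\{x\in X:\operatorname{dist}(x,A)<\delta,\ f(x)<f(A)+\eta\},$$

and choose $K_A$ so that $\alpha_k\le\delta$ and $\beta_k\le\eta$ for all $k\ge K_A$.

Let $k\ge K_A$ and $x_k\in V_A$. By (3), an admissible sequence has all its values below $f(A)+2\eta$, so it avoids $Z$. Its steps have length at most $\delta$, so it cannot jump over $Z$. Hence every point of $Y_k$ is at distance less than $\delta$ from $A$.

By the selection rule, either $Y_k$ contains an earlier starting point, or it contains a point within $\alpha_k\le\delta$ of $S^*$, or a search is now started in it. Each case gives the conclusion. □

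## Appendix B. Proof of Lemma 2

Let $U$ be a component of $\{f<\lambda\}$. It is open in $X$, because a convex set is locally connected. It is also closed in $\{f<\lambda\}$, so $f\ge\lambda$ on $\overline U\setminus U$.

The set $M$ of minimizers of $f$ over $\overline U$ is therefore a nonempty compact subset of the open set $U$, and so it is a well. By (c2), $M$ has finitely many components. They are compact and disjoint, hence at positive distance from each other. Each is thus a connected well, that is, a minimum set. □

## Appendix C. Proof of Lemma 3

Enclose $X$ in a cube of side $\Delta$ and cut this into $N^d$ equal closed cubes, where

$$N=\lceil 6\sqrt d\,\Delta/\alpha_k\rceil\le7\sqrt d\,\Delta/\alpha_k.$$

Each has diameter at most $\alpha_k/6$. For each small cube $Q$ meeting $X$, fix a minimizer $p_Q$ of $f$ over $Q\cap X$.

Let $t=\gamma_k/(6L\Delta)\le1$. By (2), the probability that $C_k$ misses one of the sets $X(p_Q,t)$ is at most

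$$N^d(1-t^d)^k\le P_1\alpha_k^{-d}\exp\{-P_2k\gamma_k^d\}.$$

Suppose that it misses none. Given $x\in X$, take a small cube $Q$ containing $x$ and a point $z\in C_k\cap X(p_Q,t)$. Then $\|z-p_Q\|\le\gamma_k/(6L)$, and so

$$\|z-x\|\le\frac{\gamma_k}{6L}+\frac{\alpha_k}{6}\le\frac{\alpha_k}{3},\qquad f(z)\le f(p_Q)+\frac{\gamma_k}{6}\le f(x)+\frac{\beta_k}{2}.\qquad □$$

## Appendix D. Proof of Proposition 1

Since $X$ has a countable base, almost surely the sample visits every nonempty open subset of $X$ infinitely often. Suppose that such a run starts only finitely many searches. Let $F$ be the finite set of their starting points and outputs, which contains $S^*$ at all times.

A well with infinitely many components can be partitioned into $|F|+1$ nonempty compact sets, by repeatedly splitting a disconnected piece. Each piece is a well, and one of them, say $A$, misses $F$. Choose $\delta>0$ so that no point of $F$ is within $2\delta$ of $A$, and take $V_A$ and $K_A$ from Lemma 1. The run has $x_k\in V_A$ for some $k\ge K_A$, so that lemma gives a point of $F$ within $2\delta$ of $A$. This is a contradiction. □
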